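\documentclass{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{algorithm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\DeclareMathOperator{\wt}{wt}
\DeclareMathOperator{\FD}{FD}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}

\title[Order bounds for identifiability of PDE models]{Order bounds for algebraic identifiability of evolutionary partial differential equation models}
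\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A function of the parameters of a differential equation model is algebraically identifiable if, for generic initial data and inputs, it is a rational function of derivatives of the inputs and outputs. For rational evolutionary PDE models, the field of such functions is known to be generated by the coefficients of the input-output equations. We bound the number of derivatives that this takes. Consider a model with $n$ states, spatial order $h\geqslant1$, and outputs of spatial order $e\leqslant h$. In one space variable, $n(e+1)+h\binom n2$ time derivatives of the outputs suffice, and this number is attained by models whose coefficients depend on the space variable. In $m$ space variables, $(nh+e)^{2^m}/h$ time derivatives suffice, and for $n\geqslant 2^{m+1}$ this is optimal up to a factor depending only on $m$. We also bound the spatial derivatives. The bounds do not depend on the degrees of the equations. For fixed $m$ and models defined over $\QQ$, they give a randomized test of local identifiability that uses polynomially many arithmetic operations.
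\end{abstract}

\maketitle

\section{Introduction}

Before the parameters of a model are fitted to data, one wants to know whether the data determine them at all. In the algebraic approach to this question, a function of the parameters is \emph{identifiable} if it can be written rationally in terms of the inputs, the outputs, and their derivatives. It is \emph{locally identifiable} if it is algebraic over these quantities. Both definitions involve infinitely many derivatives, so to use them directly one has to know where to stop.

For ordinary differential equation (ODE) models with $n$ states and $\ell$ parameters, one can stop at order $n+\ell$; see \cite[Theorem~3.16]{HOPY} and the discussion in \cite[Section~3]{DPR}. Bounds of this kind underlie the global identifiability test of \cite{HOPY} and Sedoglavic's polynomial-time test of local identifiability \cite{Sedoglavic}.

For partial differential equation (PDE) models, identifiability has been analyzed for age-structured epidemics \cite{RKE}, linear reaction-advection-diffusion systems \cite{BTFB}, fully observed parabolic equations that are linear in the parameters \cite{SB}, and particle densities of stochastic processes \cite{CBB}. The general theory is due to Byrne, Harrington, Ovchinnikov, Pogudin, Rahkooy, and Soto \cite{BHOPRS}. Their main theorem \cite[Theorem~1]{BHOPRS} says that, for generic solutions of a rational evolutionary model, the coefficients of the input-output (IO) equations generate the field of identifiable functions. It bounds neither the order of these equations nor the order of the derivatives needed to recover their coefficients. The resulting algorithm relies on differential elimination.

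We prove a quantitative form of that theorem, together with lower bounds, for models
\begin{equation}\label{eq:sigma}
\Sigma=\begin{cases}
\partial_t\bv=\bff\bigl(\bk,\bx,\partial^\alpha\bv,\partial^\alpha\bw\ :\ |\alpha|\leqslant h\bigr),\\
\by=\bg\bigl(\bk,\bx,\partial^\alpha\bv,\partial^\alpha\bw\ :\ |\alpha|\leqslant e\bigr).
\end{cases}
\end{equation}
The states $\bv=(v_1,\ldots,v_n)$, outputs $\by=(y_1,\ldots,y_r)$, and inputs $\bw$ are functions of $t$ and $\bx=(x_1,\ldots,x_m)$. The parameters $\bk=(k_1,\ldots,k_\ell)$ are constant, $\partial^\alpha=\partial_1^{\alpha_1}\cdots\partial_m^{\alpha_m}$ is a spatial derivative, and $\bff,\bg$ are rational functions over $\CC$. Throughout, $m,n,\ell,h\geqslant1$ and $0\leqslant e\leqslant h$. We call $\Sigma$ \emph{autonomous} if $\bx$ does not appear in $\bff,\bg$. These are the models of \cite[Theorem~1]{BHOPRS}. As in that theorem, the initial data and inputs are generic, and no boundary conditions are imposed.

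Define the \emph{weight} of a derivative by $\wt(\partial_t^i\partial^\alpha)=hi+|\alpha|$, and set
\begin{equation}\label{eq:N}
\tau=n(e+1)+h\binom n2,\qquad
N=\begin{cases}h\tau&\text{if }m=1,\\ (nh+e)^{2^m}&\text{if }m\geqslant2.\end{cases}
\end{equation}
Our results are the following.
\begin{itemize}[leftmargin=.25in]
\item The relations among the inputs and the output derivatives of weight at most $N$ already determine the field of identifiable functions. Every identifiable function can be recovered after at most $\ell$ further differentiations, all in space (Theorem~\ref{thm:upper}). So $N/h$ time derivatives suffice, whatever the degrees and the numbers of parameters, inputs, and outputs.
\item For $m=1$, some models need exactly $\tau$ time derivatives. For every $m$ and $n\geqslant2^{m+1}$, the bound $N/h$ is optimal up to a factor depending only on $m$. The models that show this depend on $\bx$, and they can be made autonomous at the cost of $m$ more states (Theorem~\ref{thm:lower}).
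\item For fixed $m$ and models over $\QQ$, local identifiability has a randomized test with polynomially many arithmetic operations, and identifiability can be decided with singly exponentially many (Theorem~\ref{thm:alg}). Neither test uses differential elimination.
\end{itemize}
In particular, the linear ODE bound has no PDE analogue: the worst case is quadratic in $n$ already in one space variable.

The closest earlier bounds concern general systems of PDEs rather than identifiability. For nonlinear systems, the orders in characteristic sets with respect to orderly or weighted rankings are bounded in \cite{GL,GOP}. Those bounds are at least exponential in the number of unknowns for two derivations, and they are of Ackermann type in the number of derivations. For linear systems, doubly exponential bounds appear in \cite{AL,CG,Grigoriev}, and quadratic bounds for the typical dimension in codimension two appear in \cite{Kondratieva}. Doubly exponential lower bounds go back to \cite{MM}; see also \cite[Section~6]{GOP}. We know of no earlier polynomial order bound or polynomial-time identifiability test for the class \eqref{eq:sigma}, even for $m=1$.

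Several of our tools are borrowed. We linearize with K\"ahler differentials, following Johnson \cite{Johnson}. We compare the Hilbert polynomials of a subspace and its complement, as Dub\'e did for Gr\"obner bases \cite{Dube}. The role of fields of definition in identifiability comes from \cite{OPT,BHOPRS}. Proposition~\ref{prop:spatial} is a counterpart of the bound on the number of experiments in \cite{OPPS}, with spatial derivatives in place of experiments. The nested counters in Lemma~\ref{lem:counters} adapt an idea of Lipton \cite{Lipton}, and Algorithm~\ref{alg:local} follows the design of \cite{Sedoglavic}.

Section~\ref{sec:prelim} sets up the algebraic language. Section~\ref{sec:results} contains the upper and lower bounds. Section~\ref{sec:alg} derives the identifiability tests, and Section~\ref{sec:examples} illustrates the bounds on small models.

\section{From PDE models to differential fields}\label{sec:prelim}

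Below, $\theta$ always denotes an operator of the form $\partial_t^i\partial^\alpha$.

\begin{definition}[Generic solution]
Let $\cF$ be the field of rational functions over $\CC$ in the independent variables $\bk$, $\bx$, all $\partial^\alpha v_i$, and all $\theta w_i$. The derivations $\partial_1,\ldots,\partial_m$ act on these variables as the notation indicates, and $\partial_t$ acts by
\[
\partial_t\bk=0,\qquad\partial_t\bx=0,\qquad \partial_t(\theta\bw)=(\partial_t\theta)\bw,\qquad \partial_t(\partial^\alpha\bv)=\partial^\alpha\bff .
\]
These $m+1$ derivations commute. Setting $\by=\bg$, we obtain the \emph{generic solution} $(\bv,\by,\bw)$ of $\Sigma$ in $\cF$.
\end{definition}

We will use the following subfields of $\cF$:
\begin{gather*}
L=\CC(\bk),\qquad K=\CC(\bx,\ \theta\bw\text{ for all }\theta),\\
\cE_s=K(\theta\by:\wt\theta\leqslant s),\qquad \cE=\bigcup_s\cE_s .
\end{gather*}
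For a subfield $\cA\subset\cF$, we write $\cA^{(i)}$ for the field generated by the spatial derivatives $\partial^\alpha a$ with $a\in\cA$ and $|\alpha|\leqslant i$.

\begin{definition}[Identifiability]\label{def:id}
An element $c\in L$ is \emph{identifiable} if $c\in\cE$, and \emph{locally identifiable} if it is algebraic over $\cE$. We denote by $T(\Sigma)$ the least $T\geqslant0$ such that every identifiable function belongs to
\[
K(\partial_t^i\partial^\alpha\by\ :\ i\leqslant T,\ \alpha\text{ arbitrary}).
\]
\end{definition}

\begin{remark}
For an autonomous model, $\bx$ is algebraically independent over the field generated by $\bk$ and the derivatives of $\bv,\by,\bw$. So $\bx$ can be removed from any rational or algebraic relation among these, and Definition~\ref{def:id} agrees with \cite[Definition~5]{BHOPRS}.
\end{remark}

\begin{definition}[Weighted rankings and IO-equations]
A \emph{weighted ranking} is a total order on the symbols $\theta y_j$ that is preserved by differentiation and in which symbols of smaller weight are smaller. Fix one, and write $\by_{<u}$ for the finite set of derivatives below $u$.
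\begin{enumerate}[leftmargin=.3in]
\item A derivative $u=\theta y_j$ is \emph{principal} if it is algebraic over $LK(\by_{<u})$. It is \emph{minimal principal} if, in addition, it is not a proper derivative of a principal derivative.
\item A set of \emph{IO-equations} is a characteristic set of the prime ideal of differential polynomials over $LK$ that vanish at $\by$.
\end{enumerate}
\end{definition}

The leaders of such a characteristic set are exactly the minimal principal derivatives (see \cite[Section~II.12]{Kolchin}). The same holds for the IO-equations of \cite[Definition~7]{BHOPRS} when all input derivatives are ranked below all output derivatives.

Let $K'$ be a differential subfield of $\cF$. Differentiating the minimal polynomial of $u$ shows that
\begin{equation}\label{eq:prolong}
u\text{ algebraic over }K'(\by_{<u})\quad\Longrightarrow\quad\theta u\in K'(\by_{<\theta u})\ \text{ for all }\theta\neq1.
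\end{equation}
In particular, derivatives of principal derivatives are principal.

\begin{definition}[Field of definition]\label{def:fd}
Let $\cA$ be a field with $\CC\subset\cA\subset\cF$. Choose elements $a_\nu\in\cA$ that form a basis of the $L$-linear span of $\cA$. The \emph{field of definition} $\FD(\cA)\subset L$ is the field generated over $\CC$ by the coordinates of all elements of $\cA$ in this basis.
\end{definition}

For every field $L_0$ with $\CC\subset L_0\subset L$,
\begin{equation}\label{eq:disjoint}
\FD(\cA)\subset L_0\iff L_0\cA\text{ and }L\text{ are linearly disjoint over }L_0 .
\end{equation}
Indeed, if $\FD(\cA)\subset L_0$, then $(a_\nu)$ is an $L_0$-basis of the ring $L_0[\cA]$ that stays independent over $L$. Conversely, under linear disjointness every $a\in\cA$ depends on the $a_\nu$ over $L_0$, so its coordinates lie in $L_0$.

By \eqref{eq:disjoint}, $\FD(\cA)$ is independent of the basis and increases with $\cA$. It is the usual field of definition of the ideal of polynomial relations over $L$ among any family that generates $\cA$ over $\CC$. Taking $1$ as one of the $a_\nu$ gives
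\begin{equation}\label{eq:easy}
L\cap\cA\subset\FD(\cA).
\end{equation}

\section{Results}\label{sec:results}

\subsection{Identifiability from finitely many derivatives}

In the language of Section~\ref{sec:prelim}, Theorem~1 and Corollary~1 of \cite{BHOPRS} say that $L\cap\cE=\FD(\cE)$ for autonomous models. Our main result truncates both sides of this equality.

\begin{theorem}\label{thm:upper}
Let $\Sigma$ be a model of the form \eqref{eq:sigma}, and let $N$ be given by \eqref{eq:N}.
\begin{enumerate}[leftmargin=.3in]
\item For every weighted ranking, the IO-equations involve only output derivatives of weight at most $N$.
\item The field of identifiable functions is $\FD(\cE_N)$.
\item Every identifiable function is a rational function of $\bx$, the derivatives of the inputs, and the derivatives
\[
\partial^\alpha\theta y_j,\qquad \wt\theta\leqslant N,\quad|\alpha|\leqslant\ell .
\]
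\end{enumerate}
In particular, $T(\Sigma)\leqslant N/h$. For $m=1$, this reads $T(\Sigma)\leqslant n(e+1)+h\binom n2$.
\end{theorem}

\begin{remark}
A formula given by part~(3) holds along any smooth solution, with any boundary conditions, at the points where the denominators of the formula and of the model do not vanish. The formula involves the states only through their spatial derivatives of order at most $N+\ell+e$. So the genericity required of the initial data is a condition on finitely many Taylor coefficients, of explicitly bounded order.
\end{remark}

The proof has three parts. We bound the minimal principal derivatives, show that higher derivatives do not enlarge the field of definition, and then recover that field from the data.

The first part uses Gotzmann's regularity theorem (\cite{Gotzmann}, \cite[Theorem~4.3.2]{BH}) in the following form. Let $I$ be a homogeneous ideal in a standard graded polynomial ring $S$ over $\CC$, and let $H_I(q)$ be the Hilbert series of $S/I$. Then there are integers $\gamma\geqslant0$ and $a_1\geqslant\cdots\geqslant a_\gamma\geqslant0$ such that the Hilbert polynomial of $S/I$ is $\sum_{i=1}^\gamma\binom{s+a_i-i+1}{a_i}$. Equivalently,
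\begin{equation}\label{eq:gotzmann}
H_I(q)-\sum_{i=1}^{\gamma}\frac{q^{i-1}}{(1-q)^{a_i+1}}\quad\text{is a polynomial.}
\end{equation}
If $I$ is saturated, then it is generated in degrees at most $\gamma$.

\begin{proposition}\label{prop:order}
Every minimal principal derivative has weight at most $N$.
\end{proposition}

\begin{proof}
\emph{Step 1: linearization.} Let $\Omega$ be the space of K\"ahler differentials of $\cF$ over $LK$. It has the $\cF$-basis $d(\partial^\alpha v_i)$. Each $\partial_j$ acts on $\Omega$ by
\[
\partial_j(a\,d\varphi)=(\partial_ja)\,d\varphi+a\,d(\partial_j\varphi).
\]
For $s\geqslant0$, put
\[
\Omega_s=\operatorname{span}_\cF\{d(\partial^\alpha v_i):|\alpha|\leqslant s\},\qquad
U_s=\operatorname{span}_\cF\{d(\theta y_j):\wt\theta\leqslant s-e\}.
\]
Applying $\partial_j$ raises the order in $\bv$ by at most $1$, and applying $\partial_t$ raises it by at most $h$. Hence $U_s\subset\Omega_s$. Also $U_s\subset U_{s+1}$ and $\partial_jU_s\subset U_{s+1}$. By the Jacobian criterion, $\dim U_s$ is the transcendence degree over $LK$ of the output derivatives of weight at most $s-e$. This is the number of non-principal derivatives among them.

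\emph{Step 2: two families of monomial ideals.} Let $S=\CC[z,\sigma,\xi_1,\ldots,\xi_m]$ and $[h]=1+q+\cdots+q^{h-1}$.

For $1\leqslant j\leqslant r$, let $I_j\subset S$ be generated by the monomials $\sigma^{hi}\xi^\alpha$ for which $\partial_t^i\partial^\alpha y_j$ is principal. Its minimal generators correspond to the minimal principal derivatives of $y_j$, and degrees correspond to weights. The generators do not involve $z$, so $I_j$ is saturated. The monomials outside $I_j$ are the $z^b\sigma^{hi+c}\xi^\alpha$ with $0\leqslant c<h$ and $\partial_t^i\partial^\alpha y_j$ non-principal. By Step~1,
\begin{equation}\label{eq:HU}
q^e\sum_{j=1}^rH_{I_j}(q)=[h]\sum_{s\geqslant0}(\dim U_s)\,q^s .
\end{equation}

Next, order the vectors $d(\partial^\alpha v_i)$ lexicographically by $(|\alpha|,i,\alpha)$. If the leading basis vector of $\eta\in\Omega$ is $d(\partial^\alpha v_i)$, then that of $\partial_j\eta$ is $d(\partial_j\partial^\alpha v_i)$. Let $G_i\subset\CC[z,\xi_1,\ldots,\xi_m]$ be the span of the monomials $z^{s-|\alpha|}\xi^\alpha$ for which $d(\partial^\alpha v_i)$ is the leading vector of an element of $U_s$. The inclusions from Step~1 show that $G_i$ is an ideal. The elements of $U_s$ have exactly $\dim U_s$ distinct leading vectors. So the ideals $I_i'=(G_i,\sigma^h)\subset S$ satisfy
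\begin{equation}\label{eq:HQ}
\sum_{i=1}^nH_{I'_i}(q)=[h]\sum_{s\geqslant0}(\dim\Omega_s-\dim U_s)\,q^s .
\end{equation}
Since $\dim\Omega_s=n\binom{s+m}{m}$, adding \eqref{eq:HU} and \eqref{eq:HQ} gives
\begin{equation}\label{eq:sum}
q^e\sum_{j=1}^rH_{I_j}(q)+\sum_{i=1}^nH_{I'_i}(q)=\frac{n\,[h]}{(1-q)^{m+1}} .
\end{equation}

\emph{Step 3: comparing poles.} Apply \eqref{eq:gotzmann} to all these ideals, and form a list $\Pi$ of pairs $(a,c)$ as follows. Each of $I_1,\ldots,I_r$ contributes its pairs $(a_i,e+i-1)$, and each of $I'_1,\ldots,I'_n$ contributes its pairs $(a_i,i-1)$. By Gotzmann's theorem, it suffices to show that $|\Pi|\leqslant N$.

By \eqref{eq:sum}, the functions $\sum_{\Pi}q^c/(1-q)^{a+1}$ and $n[h]/(1-q)^{m+1}$ have the same polar part at $q=1$. The poles of highest order in the first sum cannot cancel, so $a\leqslant m$ for all pairs. Expand $q^c=\sum_j(-1)^j\binom cj(1-q)^j$ and use $\sum_{c<h}\binom cj=\binom h{j+1}$. Comparing the coefficients of $(1-q)^{-b-1}$, we obtain
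\begin{equation}\label{eq:poles}
\sum_{(a,c)\in\Pi,\ a\geqslant b}(-1)^{a-b}\binom{c}{a-b}=(-1)^{m-b}\,n\binom{h}{m-b+1},\qquad0\leqslant b\leqslant m .
\end{equation}
For $b=m$, this says that exactly $nh$ pairs have $a=m$.

For each ideal, its pairs with $a\geqslant b$ form an initial segment of its pairs. Therefore:
\begin{equation}\label{eq:segment}
\text{if the pairs with $a\geqslant b$ are listed ideal by ideal, the $i$th has $c\leqslant e+i-1$.}
\end{equation}

\emph{Step 4: the case $m=1$.} By \eqref{eq:poles} with $b=0$ and by \eqref{eq:segment}, the number of pairs with $a=0$ is
\[
\sum_{(1,c)\in\Pi}c-n\binom h2\leqslant nhe+\binom{nh}2-n\binom h2=nhe+h^2\binom n2 .
\]
Adding the $nh$ pairs with $a=1$ gives $|\Pi|\leqslant h\tau$.

\emph{Step 5: arbitrary $m$.} Let $B_b$ be $e$ plus the number of pairs with $a\geqslant b$. Thus $B_m=nh+e$. By \eqref{eq:segment}, the sum of $\binom cj$ over the pairs with $a\geqslant b$ is at most $\binom{B_b}{j+1}$.

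For $b<m$, solve \eqref{eq:poles} for the number $B_b-B_{b+1}$ of pairs with $a=b$. The pairs with $a=b+j$ contribute at most $\binom{B_{b+j}}{j+1}$ if $j$ is odd, and at most $0$ if $j$ is even. The right-hand side of \eqref{eq:poles} can be positive only if $j=m-b$ is even, and then it equals $n\binom h{j+1}\leqslant\binom{nh}{j+1}\leqslant\binom{B_m}{j+1}$. Hence
\begin{equation}\label{eq:rec}
B_b\leqslant B_{b+1}+\sum_{j=1}^{m-b}\binom{B_{b+j}}{j+1}.
\end{equation}
We show by descending induction that $B_b\leqslant B_m^{2^{m-b}}$. If $B_m=1$, then at each step all binomials in \eqref{eq:rec} vanish. Otherwise put $X=B_m^{2^{m-b-1}}\geqslant2$. Since $j+1\leqslant2^j$, the induction hypothesis gives $B_{b+1}\leqslant X$ and $B_{b+j}^{\,j+1}\leqslant X^2$. So
\[
B_b\leqslant X+\binom X2+X^2\sum_{j\geqslant2}\frac1{(j+1)!}\leqslant\frac X2+\frac{3X^2}4\leqslant X^2 .
\]
Therefore $|\Pi|\leqslant B_0\leqslant(nh+e)^{2^m}$.
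\end{proof}

\begin{lemma}\label{lem:truncate}
If every minimal principal derivative has weight at most $s$, then $\FD(\cE)=\FD(\cE_s)$.
\end{lemma}

\begin{proof}
Let $L_0=\FD(\cE_s)$. We first show that a minimal principal derivative $u_0$ is algebraic over $L_0\cA$, where $\cA=K(\by_{<u_0})\subset\cE_s$. There is a relation $\sum_ip_iu_0^i=0$ with $p_i\in L[\cA]$ not all zero. Choose a basis $(\lambda_\nu)$ of $L$ over $L_0$, and write $p_i=\sum_\nu\lambda_\nu p_{i\nu}$ with $p_{i\nu}\in L_0[\cA]$. By \eqref{eq:disjoint} for $\cE_s$, we have $\sum_ip_{i\nu}u_0^i=0$ for every $\nu$. At least one of these relations is nontrivial, as required.

Now adjoin to $L_0\cE_s$ the derivatives $u$ of weight greater than $s$, one at a time and in increasing order. We claim that the field stays linearly disjoint from $L$ over $L_0$. If $u$ is not principal, it is transcendental over $LK(\by_{<u})$, and adjoining it preserves linear disjointness. If $u$ is principal, then $u=\theta u_0$ with $u_0$ minimal principal and $\theta\ne1$. By \eqref{eq:prolong} with $K'=L_0K$, the field then does not change. So $L_0\cE$ and $L$ are linearly disjoint over $L_0$, which means $\FD(\cE)\subset L_0$. The opposite inclusion holds because $\cE_s\subset\cE$.
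\end{proof}

\begin{lemma}[{cf. \cite[Lemma~1]{BHOPRS}}]\label{lem:const}
If $c\in\cF$ and $\partial_1c=\cdots=\partial_mc=0$, then $c\in L$.
\end{lemma}

\begin{proof}
Suppose that $c$ depends on some variable $\partial^\alpha v_i$ or $\theta w_i$. Among these, let $u$ have the largest order in $\partial_1$. Then $\partial_1c$ is affine in the variable $\partial_1u$, with coefficient $\partial c/\partial u\neq0$. This contradicts $\partial_1c=0$. So $c\in L(\bx)$, and hence $c\in L$.
\end{proof}

The Wronskian argument in \cite[Lemma~3]{BHOPRS} uses about one spatial derivative for each monomial of a relation. The next proposition uses one for each parameter.

\begin{proposition}\label{prop:spatial}
For every field $\cA$ with $\CC\subset\cA\subset\cF$, we have $\FD(\cA)\subset\cA^{(\ell)}$.
\end{proposition}

\begin{proof}
Let $L_0=\FD(\cA)$. With $(a_\nu)$ as in Definition~\ref{def:fd}, the field $L_0$ is generated by the coefficients $c_\nu$ in the expansions
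\begin{equation}\label{eq:expansion}
a=\sum_\nu c_\nu a_\nu,\qquad a\in\cA .
\end{equation}

\emph{Step 1: a chain of subspaces.} For $c\in L$, let $\nabla c\in L^\ell$ be its gradient with respect to $\bk$. For a subfield $\cB\subset\cF$, let $V(\cB)\subset\cF^\ell$ be the $\cF$-span of the vectors
\[
\sum_ib_i\nabla c_i,\qquad\text{where }b_i\in\cB,\quad c_i\in L,\quad\sum_ib_ic_i=0 .
\]
Put $V_0=V(\cA)$ and $V_{i+1}=V_i+\sum_{j=1}^m\partial_jV_i$. By the Leibniz rule, these are $\cF$-subspaces. Differentiating the relations $\sum b_ic_i=0$ shows that $V_i\subset V(\cA^{(i)})$.

The chain is constant from its first repetition on, and it is identically zero if $V_0=0$. Since $\dim V_i\leqslant\ell$, the space $V=V_{\ell-1}$ is stable under all $\partial_j$. Consider the reduced row echelon basis of $V$. A spatial derivative of a basis vector lies in $V$ and vanishes in all pivot positions, so it is zero. By Lemma~\ref{lem:const}, $V$ is spanned by vectors in $L^\ell$.

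\emph{Step 2: $L_0$ is algebraic over $\cA^{(\ell-1)}$.} Let $\rho\in L^\ell$ be orthogonal to $V$, and consider the derivation $\rho\cdot\nabla$ of $L$. The relation \eqref{eq:expansion} gives $\sum a_\nu\nabla c_\nu\in V$. Hence $\sum a_\nu(\rho\cdot\nabla c_\nu)=0$, and so $\rho\cdot\nabla c_\nu=0$ for all $\nu$. Thus $\rho\cdot\nabla$ vanishes on $L_0$. Since $\rho$ was arbitrary and $V$ is spanned by vectors in $L^\ell$, we get $\nabla c\in V$ for all $c\in L_0$.

Let $D$ be any derivation of $\cF$ that vanishes on $\cA^{(\ell-1)}$. Applying $D$ to the relations that define $V(\cA^{(\ell-1)})$ shows that $D\bk$ is orthogonal to this space, and hence to $V$. So $Dc=D\bk\cdot\nabla c=0$ for all $c\in L_0$. In characteristic zero, an element killed by all such $D$ is algebraic over $\cA^{(\ell-1)}$.

\emph{Step 3: one more derivative.} Let $L_1=L\cap\cA^{(\ell)}$. For $c\in L_0$, let $P$ and $R$ be its monic minimal polynomials over $\cA^{(\ell-1)}$ and $\cA^{(\ell)}$, respectively. Write $P=RR_1$. The factors are coprime because $P$ is squarefree.

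Let $\partial_j$ act on polynomials coefficientwise. The polynomial $\partial_jP$ has coefficients in $\cA^{(\ell)}$, and it vanishes at $c$ because $\partial_jc=0$. So $R$ divides $\partial_jP=(\partial_jR)R_1+R\,\partial_jR_1$. Hence $R$ divides $\partial_jR$ over $\cF$. Since $R$ is monic, $\partial_jR=0$. By Lemma~\ref{lem:const}, the coefficients of $R$ lie in $L_1$.

As a subfield of $L$, the field $L_0$ is finitely generated over $\CC$. So $L_0L_1$ is finite over $L_1$, and it has a primitive element $c$ that is a $\CC$-linear combination of generators of $L_0$. In particular, $c\in L_0$. Let $d$ be its degree over $\cA^{(\ell)}$. The powers $1,c,\ldots,c^{d-1}$ are linearly independent over $\cA^{(\ell)}$, and by the previous paragraph they span $L_0L_1$ over $L_1$.

In \eqref{eq:expansion}, write $c_\nu=\sum_{i<d}c_{\nu i}c^i$ with $c_{\nu i}\in L_1$. Comparing the coefficients of $c^0$ over $\cA^{(\ell)}$ gives $a=\sum_\nu c_{\nu0}a_\nu$. The expansion \eqref{eq:expansion} is unique, so $c_\nu=c_{\nu0}\in L_1$. Therefore $L_0\subset L_1\subset\cA^{(\ell)}$.
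\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Part~(1) follows from Proposition~\ref{prop:order}, because no output derivative in an IO-equation has larger weight than its leader. By \eqref{eq:easy}, Proposition~\ref{prop:order} with Lemma~\ref{lem:truncate}, and Proposition~\ref{prop:spatial}, in this order,
\[
L\cap\cE\ \subset\ \FD(\cE)\ =\ \FD(\cE_N)\ \subset\ L\cap\cE_N^{(\ell)}\ \subset\ L\cap\cE .
\]
All these fields therefore coincide, which proves parts~(2) and~(3).
\end{proof}

\begin{corollary}\label{cor:finite}
An element $c\in L$ is identifiable if and only if $c\in\cE_{N+\ell}$. It is locally identifiable if and only if it is algebraic over $\cE_{N+\ell}$.
\end{corollary}

\begin{proof}
The first statement holds because $\cE_N^{(\ell)}\subset\cE_{N+\ell}\subset\cE$. For the second, let $P$ be the monic minimal polynomial over $\cE$ of a locally identifiable $c$. Each $\partial_jP$ has coefficients in $\cE$, vanishes at $c$, and has smaller degree than $P$, so it is zero. By Lemma~\ref{lem:const}, the coefficients of $P$ are identifiable, and so they lie in $\cE_{N+\ell}$.
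\end{proof}

\subsection{Models that need many time derivatives}

We now turn to lower bounds. They come from models with one parameter, one output, and no inputs, of the form
\begin{equation}\label{eq:linear}
\partial_t\bv=(A-\lambda)\bv+k\phi,\qquad y=C\bv .
\end{equation}
Here $A$ and $C$ are $n\times n$ and $1\times n$ matrices over the ring of differential operators $\mathcal D=\QQ(\bx)[\partial_1,\ldots,\partial_m]$, of orders at most $h$ and $e$, respectively. Further, $\phi\in\QQ(\bx)^n$ and $\lambda\in\QQ$.

\begin{theorem}\label{thm:lower}
Let $h\geqslant1$ and $0\leqslant e\leqslant h$.
\begin{enumerate}[leftmargin=.3in]
\item For $m=1$ and every $n\geqslant1$, some model \eqref{eq:linear} has
\[
T(\Sigma)=n(e+1)+h\binom n2 .
\]
\item For every $m\geqslant1$ and $n\geqslant2^{m+1}$, some model \eqref{eq:linear} has
\[
T(\Sigma)>\frac{(ph)^{2^m}}{h},\qquad\text{where }p=\lfloor n/2^m\rfloor-1 .
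\]
\item In both cases, there is an autonomous model with $n+m$ states and the same $m,h,e$ whose value of $T$ is at least as large.
\end{enumerate}
\end{theorem}

\begin{remark}
For $m=1$, the bound $N=h\tau$ in Theorem~\ref{thm:upper}(1) is attained as well. Indeed, IO-equations of smaller weight would give $T(\Sigma)<\tau$ by Lemma~\ref{lem:truncate} and Proposition~\ref{prop:spatial}.

In part~(2) we have $p\geqslant n/(3\cdot2^m)$, while $nh+e\leqslant2nh$. So for $n\geqslant2^{m+1}$, the largest value of $T(\Sigma)$ is $(nh)^{2^m}/h$ up to a factor depending only on $m$. We do not determine that factor for $m\geqslant2$.
\end{remark}

The first lemma reduces the theorem to a question about powers of operator matrices.

\begin{lemma}\label{lem:damping}
Let $T\geqslant1$. Suppose that $CA^s\phi=0$ for $0\leqslant s<T-1$ and that $CA^{T-1}\phi\neq0$. Then, for all but finitely many $\lambda$, the parameter $k$ in \eqref{eq:linear} is identifiable but transcendental over $K(\partial_t^i\partial^\alpha y:i<T)$. In particular, $T(\Sigma)\geqslant T$.
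\end{lemma}

\begin{proof}
By induction on $s$,
\[
(\partial_t+\lambda)^sy=CA^s\bv+k\rho_s,\qquad\text{where }\rho_s=\sum_{i<s}\lambda^{s-1-i}CA^i\phi .
\]
For $s<T$ we have $\rho_s=0$. So the elements $\partial_t^i\partial^\alpha y$ of $\cF$ with $i<T$ do not involve the variable $k$. This proves the transcendence. For $s\geqslant T$, the function $\rho_s$ is a polynomial in $\lambda$ of degree exactly $s-T$ over $\QQ(\bx)$.

The ring $\mathcal D$ is left Noetherian. Hence there are $s_0\geqslant T$ and $P_s\in\mathcal D$, independent of $\lambda$, such that $CA^{s_0}=\sum_{s<s_0}P_sCA^s$. Then
\[
(\partial_t+\lambda)^{s_0}y-\sum_{s<s_0}P_s(\partial_t+\lambda)^sy=k\Bigl(\rho_{s_0}-\sum_{s<s_0}P_s(\rho_s)\Bigr).
\]
The factor of $k$ is a polynomial in $\lambda$ of degree exactly $s_0-T$. For all but finitely many $\lambda$, it is a nonzero element of $\QQ(\bx)$, and then $k\in\cE$.
\end{proof}

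\begin{lemma}\label{lem:exact}
For $m=1$, there are $A$, $C$, $\phi$ as in \eqref{eq:linear} with $CA^s\phi=0$ for $s<\tau-1$ and $CA^{\tau-1}\phi=1$.
\end{lemma}

\begin{proof}
Write $x=x_1$ and $\partial=\partial_1$. Let $\cP=\QQ(x)[\zeta]/(\zeta^\tau)$, with $\partial$ acting on the coefficients. We will obtain $A$ and $C$ from a basis of $\cP$ and its dual basis.

\emph{The basis.} Put $\omega=h(n-1)+e$ and
\[
\Lambda=\{(i,j):0\leqslant i<n,\ j\geqslant0,\ hi+j\leqslant\omega\}.
\]
Then $|\Lambda|=\sum_{i<n}(\omega-hi+1)=\tau$. For $0\leqslant j\leqslant\omega$, let $n_j$ be the number of $i$ with $(i,j)\in\Lambda$, and let $a_j=n_{j+1}+\cdots+n_\omega$. Since $n_0=n$, we have $a_j\leqslant a_0=\tau-n$. Define
\[
b=\sum_{j=0}^{\omega}\frac{x^j}{j!}\,\zeta^{a_j},\qquad b_{i,j}=\zeta^i\partial^jb\quad\text{for }(i,j)\in\Lambda .
\]
At $x=0$, the element $b_{i,j}$ equals $\zeta^{a_j+i}$, and these exponents run through $0,\ldots,\tau-1$ exactly once. So the $b_{i,j}$ form a basis of $\cP$ over $\QQ(x)$. Let $\cP_s$ be the span of those with $hi+j\leqslant s$.

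\emph{The dual space.} The operator $\partial$ acts on $\QQ(x)$-linear functionals on $\cP$ by
\[
(\partial\psi)(u)=\partial(\psi(u))-\psi(\partial u).
\]
This makes the dual space a left $\mathcal D$-module. For $0\leqslant i<n$, let $\psi_i$ be the coordinate functional of $b_{i,\omega-hi}$. By induction on $c$,
\[
(\partial^c\psi_i)(b_{i',j})=(-1)^c\psi_i(b_{i',j+c})\qquad\text{whenever }hi'+j+c\leqslant\omega .
\]
So $\partial^c\psi_i$ vanishes on $\cP_{\omega-c-1}$, and it takes the value $(-1)^c\delta_{ii'}$ on $b_{i',j}$ when $hi'+j=\omega-c$. We deduce, for all $c\geqslant0$:
\begin{equation}\label{eq:dual}
\begin{gathered}
\text{a functional that vanishes on $\cP_{\omega-c-1}$ has the form $\textstyle\sum_iP_i\psi_i$,}\\
\text{where the $P_i\in\mathcal D$ have order at most $c$.}
\end{gathered}
\end{equation}
Indeed, subtracting a linear combination of the $\partial^c\psi_i$ makes the functional vanish on $\cP_{\omega-c}$. One repeats this with $c-1,\ldots,0$, until it vanishes on $\cP_\omega=\cP$.

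\emph{The operators.} Both $\cP_{\omega-e-1}$ and its subspace $\cP_{\omega-h-1}$ are spanned by elements $b_{i,j}$ with $i\leqslant n-2$. This has two consequences.

First, these elements have degree at most $\tau-2$ in $\zeta$. So the functional $\mu$ that extracts the coefficient of $\zeta^{\tau-1}$ vanishes on $\cP_{\omega-e-1}$.

Second, $\zeta b_{i,j}=b_{i+1,j}\in\cP_{\omega-1}$ whenever $hi+j\leqslant\omega-h-1$. So each functional $\psi_{i'}\circ\zeta\colon u\mapsto\psi_{i'}(\zeta u)$ vanishes on $\cP_{\omega-h-1}$.

Let $\psi$ be the column $(\psi_0,\ldots,\psi_{n-1})^\top$. By \eqref{eq:dual}, there are matrices $C$ and $A$ of orders at most $e$ and $h$ with
\[
\mu=C\psi,\qquad\psi\circ\zeta=A\psi .
\]
Evaluation at $\zeta^s$ commutes with the action of $\mathcal D$, because $\partial\zeta^s=0$. Put $\phi=\psi(1)$. Then $A^s\phi=\psi(\zeta^s)$ by induction, and so $CA^s\phi=\mu(\zeta^s)$.
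\end{proof}

In several variables, the exponent of each $x_j$ will serve as a counter.

\begin{lemma}\label{lem:counters}
Let $p\geqslant1$ and $n\geqslant2^m(p+1)$. There are $A$ of order at most $h$, $C$ of order $0$, and $\phi$ such that $CA^s\phi\neq0$ for exactly one $s\geqslant0$. This $s$ is at least $(ph)^{2^m}/h$.
\end{lemma}

\begin{proof}
We use directed graphs with an entry vertex, an exit vertex, and edges labeled by differential operators. A \emph{run} is a walk from the entry to the exit. It acts by the composition of its labels, with the first edge acting first. Put
\[
M_j=\frac{(ph)^{2^j}}h,\qquad q_j=hM_{j-1},\qquad R_j=x_j(q_j-x_j\partial_j).
\]
Then $M_0=p$ and $M_j=q_jM_{j-1}$. For $0\leqslant j\leqslant m$, let $P$ be either $1$ or $\partial_i^h$ with $i>j$. Define graphs $G_j(P)$ recursively.
\begin{itemize}[leftmargin=.25in]
\item $G_0(P)$ is a path of $p$ edges labeled $P$, leading from the entry to the exit.
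\item $G_j(P)$ is the disjoint union of $G'=G_{j-1}(P)$ and $G''=G_{j-1}(\partial_j^h)$, together with two new edges labeled $R_j$. Both leave the exit of $G'$. One goes to the entry of $G'$ and the other to the entry of $G''$. The entry of $G_j(P)$ is that of $G'$, and its exit is that of $G''$.
\end{itemize}
The graph $G_j(P)$ has $2^j(p+1)$ vertices, and all its labels have order at most $h$.

We claim that one run of $G_j(P)$, of length at least $M_j$, acts on $\QQ[x_{j+1},\ldots,x_m]$ as a nonzero constant multiple of $P^{M_j}$, and that all other runs act on this ring as zero. This is clear for $j=0$.

Let $j\geqslant1$, and cut a run at the new edges. It consists of $c\geqslant1$ runs of $G'$, each followed by an edge $R_j$, and then one run of $G''$. Apply it to $u\in\QQ[x_{j+1},\ldots,x_m]$. By the induction hypothesis, the results at the cuts lie in $\QQ[x_j,\ldots,x_m]$, and the final result is zero unless each of the $c+1$ shorter runs is the distinguished one. In that case, since $P$ commutes with $R_j$, the result is a nonzero constant multiple of
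\[
\partial_j^{q_j}\bigl(R_jP^{M_{j-1}}\bigr)^cu=\bigl(\partial_j^{q_j}R_j^c(1)\bigr)\cdot P^{cM_{j-1}}u .
\]
Now $R_j^c(1)=q_j(q_j-1)\cdots(q_j-c+1)\,x_j^c$. This vanishes for $c>q_j$ and is killed by $\partial_j^{q_j}$ for $c<q_j$. For $c=q_j$, the displayed expression is $(q_j!)^2P^{M_j}u$, and the run has length at least $q_jM_{j-1}=M_j$. This proves the claim.

Add isolated vertices to $G_m(1)$ until it has $n$ vertices. Let $A_{ba}$ be the sum of the labels of the edges from $a$ to $b$. Let $\phi$ be the unit column at the entry and $C$ the unit row at the exit. Then $CA^s\phi$ is the sum of the results of applying all runs of length $s$ to the constant $1$. The claim for $j=m$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Part~(1) follows from Lemmas~\ref{lem:damping} and~\ref{lem:exact} and the upper bound in Theorem~\ref{thm:upper}. Part~(2) follows from Lemmas~\ref{lem:damping} and~\ref{lem:counters}.

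For part~(3), add states $\bX=(X_1,\ldots,X_m)$ with $\partial_t\bX=0$, and make them outputs. Let $\Xi$ be the set of variables consisting of $\bx$ and all $\partial^\alpha X_i$ with $\alpha\ne0$. Inverting the Jacobian matrix of $\bX$ gives $\CC(\Xi)$-linear combinations $\tilde\partial_1,\ldots,\tilde\partial_m$ of $\partial_1,\ldots,\partial_m$ with $\tilde\partial_jX_i=\delta_{ij}$. They commute with $\partial_t$. They also commute with each other, because a commutator is a linear combination of the $\partial_j$ that kills every $X_i$.

In \eqref{eq:linear}, replace $\bx$ by $\bX$ and $\partial_j$ by $\tilde\partial_j$. The new model is autonomous and rational. Its orders are still at most $h$ and $e$, since $\tilde\partial^\alpha\bv$ involves only derivatives of $\bv$ and $\bX$ of order at most $|\alpha|$.

For every $s$, the operators $\tilde\partial^\alpha$ with $|\alpha|\leqslant s$ span the same space over $\CC(\Xi)$ as the $\partial^\alpha$ with $|\alpha|\leqslant s$. Hence $k$, $\bX$, and the $\tilde\partial^\alpha\bv$ are algebraically independent over $\CC(\Xi)$. With the derivations $\partial_t,\tilde\partial_1,\ldots,\tilde\partial_m$, they generate a copy of the field $\cF$ of the old model. For every $T\geqslant0$, the field displayed in Definition~\ref{def:id} for the new model is obtained from that of the old model by adjoining $\Xi$. Since $\Xi$ is algebraically independent over this copy of $\cF$, the parameter $k$ lies in the new field if and only if it lies in the old one. So $k$ remains identifiable and needs the same number of time derivatives.
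\end{proof}

\section{Algorithms}\label{sec:alg}

In this section, $\bff=\mathbf F/Q$ and $\bg=\mathbf G/Q$. The entries of $\mathbf F$, $\mathbf G$, and $Q$ are polynomials over $\QQ$ in $\bk$, $\bx$, and the spatial derivatives of $\bv,\bw$ of order at most $h$. They are given by a division-free straight-line program. The \emph{size} of the model is the length of this program plus $n+r+\ell+h$ plus the number of inputs. Let $\delta\geqslant1$ be a bound on the degrees of these polynomials that is at most exponential in the size.

Put $W=N+\ell$. Let $Z$ be the list of variables consisting of $\bk$, $\bx$, and the $\partial^\alpha v_i$ and $\theta w_i$ of weight at most $W+h$. Let $\Phi$ be the list consisting of $\bx$, the input derivatives in $Z$, and the $\theta y_j$ of weight at most $W$. The entries of $\Phi$ lie in $\QQ[Z,1/Q]$. For fixed $m$, the lengths of both lists are polynomial in the size.

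The field $\cE_W$ is obtained from $\CC(\Phi)$ by adjoining the remaining input derivatives, which are algebraically independent over $\CC(Z)$. By Corollary~\ref{cor:finite}, $k_i$ is therefore identifiable if and only if $k_i\in\CC(\Phi)$, and locally identifiable if and only if it is algebraic over $\CC(\Phi)$.

\begin{algorithm}[ht]
\caption{Local identifiability without elimination}\label{alg:local}
\begin{description}
\item[Input] A model \eqref{eq:sigma} over $\QQ$, given as above, and an error bound $\varepsilon\in(0,1)$.
\item[Output] The list of locally identifiable parameters, correct with probability at least $1-\varepsilon$.
\end{description}
\begin{enumerate}[label=\textbf{(Step~\arabic*)},leftmargin=*,align=left]
\item Choose values $Z_0$ for $Z$ independently and uniformly from the integers between $1$ and $\lceil(\ell+1)|Z|(W+2)^2\delta/\varepsilon\rceil$. If $Q(Z_0)=0$, report failure.
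\item Let $\bv^0(\bx)$ and $\bw(t,\bx)$ be the polynomials whose derivatives at $t=0$ and the chosen point $\bx_0$ are given by $Z_0$, with all other derivatives there equal to zero. Work with power series in $t$ and $\bx-\bx_0$, truncated above weight $W+h$, where $t$ has weight $h$. Starting from $\bv^0$, apply $W+h$ times the map
\[
\bv\longmapsto\bv^0+\int_0^t\bff\,dt .
\]
Substitute the result into $\bg$ and read off $\Phi(Z_0)$.
\item Differentiate the computation in Step~2 line by line to obtain the Jacobian matrix $J=(\partial\Phi/\partial Z)(Z_0)$.
\item \textbf{Return} those $k_i$ for which deleting the column of $k_i$ lowers the rank of $J$.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:alg}
Fix $m$, and consider models over $\QQ$ given as above.
\begin{enumerate}[leftmargin=.3in]
\item Algorithm~\ref{alg:local} is correct with probability at least $1-\varepsilon$. The number of arithmetic operations in $\QQ$ that it uses is polynomial in the size.
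\item Identifiability of each parameter can be decided deterministically with a number of arithmetic operations that is exponential in a polynomial of the size.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) By the Jacobian criterion, $k_i$ is algebraic over $\CC(\Phi)$ if and only if the unit row of $k_i$ lies in the row space of $\partial\Phi/\partial Z$. This happens exactly when deleting the column of $k_i$ lowers the rank. So Step~4 is correct if the $\ell+1$ ranks involved take their generic values at $Z_0$.

Say that a fraction has \emph{level} $a$ if it equals $P/Q^a$ with $\deg P\leqslant a\delta$. Levels add under multiplication, and $\bff,\bg$ have level $1$. A spatial derivative, or a partial derivative with respect to a variable, raises the level by at most $1$. In the computation of $\Phi$, each application of $\partial_t$ uses only $\partial^\alpha\bff$ with $|\alpha|\leqslant W$. By the chain rule, it raises the level by at most $W+2$. So the output derivatives in $\Phi$ have level $1+W(W+2)=(W+1)^2$, and the entries of $\partial\Phi/\partial Z$ have level $(W+1)^2+1$.

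Choose a largest nonzero minor in each of the $\ell+1$ matrices. The product of $Q$ and the numerators of these minors has degree at most $(\ell+1)|Z|(W+2)^2\delta$. By the Schwartz--Zippel lemma \cite{Schwartz}, it vanishes at $Z_0$ with probability at most $\varepsilon$.

It remains to justify Step~2. Extend $Z_0$ by zeros to all variables of $\cF$. Taylor expansion at this point is a differential homomorphism from the ring generated over $\QQ$ by these variables and $1/Q$ to $\QQ[[t,\bx-\bx_0]]$. It sends $\bv$ to a fixed point of the map in Step~2. Since $\bff$ contains no time derivatives, each iteration makes one more power of $t$ agree with this fixed point. The terms of $\bff$ and $\bg$ of weight at most $W$ depend only on the terms of $\bv,\bw$ of weight at most $W+h$, and integration raises weights by $h$. So the truncation does not affect the computed coefficients.

A truncated series has at most $(W+h+1)^{m+1}$ terms. The only divisions are by integers and by the constant term $Q(Z_0)$. Thus Step~2 is a straight-line program of polynomial length, and Steps~3 and~4 also have polynomial cost.

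(2) We have $k_i\in\CC(\Phi)$ if and only if the system
\begin{equation}\label{eq:global}
\Phi(Z')=\Phi(Z),\qquad u\,Q(Z')\,(k_i'-k_i)=1
\end{equation}
has no solution $(Z',u)$ in an algebraic closure of $\CC(Z)$. Indeed, an identity $k_iP_2(\Phi)=P_1(\Phi)$ with $P_2(\Phi)\ne0$ can be evaluated at such a $Z'$, and it forces $k'_i=k_i$. Conversely, if $k_i\notin\CC(\Phi)$, some automorphism of the algebraic closure fixes $\CC(\Phi)$ and moves $k_i$. The image of $Z$ then gives a solution.

After clearing denominators, \eqref{eq:global} has $\nu=|Z|+1$ unknowns and degree at most $\Delta=(W+1)^2\delta+2$ in them. By the effective Nullstellensatz \cite{Kollar}, it has no solution if and only if $1$ is a combination of its equations with multipliers of degree at most $\Delta^\nu$. This is a linear system over $\QQ(Z)$ of singly exponential size, whose entries are polynomials in $Z$ of degree at most $\Delta$. Its solvability is decided by two ranks. Each is the largest rank at the points of an integer grid whose side exceeds the degrees of the minors. Such a grid has singly exponentially many points.
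\end{proof}

\section{Examples}\label{sec:examples}

In all three examples, $m=1$. The first two attain the bound of Theorem~\ref{thm:upper} and can be checked by hand.

\begin{example}[An observed gradient]
Consider the autonomous model
\[
\partial_tv=v^2+k,\qquad y=\partial_xv .
\]
Here $n=h=e=1$, so $\tau=2$. Since $\partial_ty=2v\,\partial_xv$, no spatial derivative of $y$ or $\partial_ty$ involves $k$. On the other hand, $v=\partial_ty/(2y)$ and $k=\partial_tv-v^2$. So $k$ is identifiable and $T(\Sigma)=2$.
\end{example}

\begin{example}[A spatially varying growth rate]
Consider
\[
\partial_tv_1=xv_1+k,\qquad\partial_tv_2=\partial_xv_1,\qquad y=v_2 .
\]
Here $n=2$, $h=1$, and $e=0$, so $\tau=3$. The functions
\[
y=v_2,\qquad\partial_ty=\partial_xv_1,\qquad\partial_t^2y=v_1+x\,\partial_xv_1
\]
and their spatial derivatives do not involve $k$. They give $v_1=(\partial_t-x)\partial_ty$, and hence $k=(\partial_t-x)^2\partial_ty$. So $T(\Sigma)=3$.
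\end{example}

\begin{example}[Two competing species, one observed]
The model of \cite[Example~4]{BHOPRS} is
\[
\begin{cases}
\partial_tv_1=d_1\partial_x^2v_1+v_1(a_1-b_1v_1-c_1v_2),\\
\partial_tv_2=d_2\partial_x^2v_2+v_2(a_2-b_2v_1-c_2v_2),\\
y=v_1 .
\end{cases}
\]
Here $n=h=2$, $e=0$, and $\ell=8$, so $\tau=4$ and $N=8$. For generic initial data, Theorem~\ref{thm:upper} shows that every identifiable function is a rational function of the $65$ derivatives $\partial_t^i\partial_x^jy$ with $i\leqslant4$ and $2i+j\leqslant16$. The same derivatives suffice if the reaction terms are replaced by any rational functions of $v_1$, $v_2$, and these eight parameters.
\end{example}

\end{document}
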